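# Games with a Single Disagreement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent finds approximate fixed points when all players share an objective. General games differ by an antisymmetric, or Hamiltonian, component of the Jacobian, and one might hope that they stay tractable as long as this component is simple. We show that this fails for the simplest nonzero component there is.

The main result is that computing a Nash equilibrium of a bimatrix game is PPAD-complete, at inverse-polynomial accuracy, even when the two payoff matrices are *equal in all entries but one*. We also prove an unconditional counterpart for differentiable games. After a constant rotation in one coordinate plane is added to a potential game with $d$ parameters, finding a fixed point to constant accuracy takes $2^{\Omega(d)}$ queries. This holds even if the fixed point is unique and stable, and derivatives of every order are available.

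## 1 Introduction

Many learning systems are trained by letting several modules descend different losses. Letcher et al. (2019), extending Balduzzi et al. (2018), analyze such systems by splitting the Jacobian of the dynamics into a symmetric part $\mathbf S$ and an antisymmetric part $\mathbf A$. Potential games, where $\mathbf A=0$, and Hamiltonian games, where $\mathbf S=0$, can both be solved by descent on a single function. Their symplectic gradient adjustment (SGA) treats the mixed case locally. They leave open how much more can be gained by understanding how the two components interact.

This paper asks how much rotation can be added to a potential game before it becomes intractable. We find that one interaction between two parameters is already too much.

### 1.1 Background and problem description

In a bimatrix game with payoff matrices $R$ and $C$, the symmetric component is determined by $R+C$ and the antisymmetric component by $R-C$. The decomposition thus suggests two hierarchies of games.

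The first bounds the rank of $R+C$, and it behaves well. For each fixed rank, $\varepsilon$-equilibria can be computed in time polynomial in the input size and $1/\varepsilon$ (Kannan and Theobald, 2010; Alon et al., 2013). Exact equilibria take polynomial time at rank one (Adsul et al., 2021), although they are PPAD-hard at rank three (Mehta, 2014).

The second bounds the rank of $R-C$. There are three reasons to expect it to behave at least as well. Firstly, rank zero is trivial, since a largest entry is an equilibrium. Secondly, a game of rank one amounts to a one-parameter family of potential games and one scalar equation. Adsul et al. solve the analogous problem for zero-sum games by bisection. Finally, the standard hardness proofs force the players to mix by means of a large matching pennies game, for which $R-C$ has high rank.

### 1.2 Outline and summary of main contributions

**Bimatrix games.** Theorem 7 shows that the second hierarchy is intractable from its first level on. Finding an $n^{-c}$-Nash equilibrium of an $n\times n$ game is PPAD-complete, for every fixed $c>0$, when $R-C$ has a single nonzero entry.

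The proof has two halves. Section 3 proves hardness for quadratic games with a single rotation. Hysteresis lets two parameters of low precision address an exponentially large grid, and a rapidly oscillating potential lets one non-potential force steer both. Section 4 embeds these games in bimatrix games. It replaces matching pennies by a ring of strategies that is closed by one disagreement, and routes the rotation through that same entry.

**Stable fixed points.** Theorem 9 concerns smooth unconstrained games, the setting of SGA. It gives an exponential query lower bound when $\mathbf A$ is known, constant and of rank two. The bound is optimal up to the constant in the exponent.

### 1.3 Related work

PPAD was introduced by Papadimitriou (1994). Building on Daskalakis et al. (2009), Chen et al. (2009) proved that general bimatrix games are PPAD-complete at inverse-polynomial accuracy. Theorem 7 strengthens their theorem. Cai and Daskalakis (2011) proved hardness for networks that mix coordination edges with an unbounded number of zero-sum edges. With common payoffs, finding a *symmetric* equilibrium is CLS-complete (Ghosh and Hollender, 2024). Candogan et al. (2013) show that dynamics in near-potential games reach an accuracy determined by the distance to a potential game. Our results concern finer accuracies.

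Min-max optimization was recently shown to be PPAD-hard and to require exponentially many queries (Bernasconi and Castiglioni, 2026; Bernasconi et al., 2026a,b; Anagnostides et al., 2026). The rank of $\mathbf A$ is unbounded in those constructions. Planar problems are also hard (Chen and Deng, 2009; for min-max, see arXiv:2612.45146), but only when the accuracy is exponentially small relative to the Lipschitz constant. Letcher (2021) constructed a game on which a broad class of methods, including SGA, fails to converge.

We borrow several tools. The gates in section 3.2, and the observation that their optimality conditions perform backpropagation, are adapted from Fearnley et al. (2024). Section 3.3 uses the relay model of Preisach (1935). The oscillation in section 3.4 is a corrugation in the sense of convex integration (Gromov, 1986). The approximation of squares in section 4 follows Ben-Tal and Nemirovski (2001) and Yarotsky (2017). Adding mixtures as new pure strategies and then perturbing is a device from equilibrium refinement (Govindan and Wilson, 2005). Section 5 hides a long path, as in Hirsch et al. (1989), using random directions, as in Carmon et al. (2020).

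**Notation.** Euclidean projection onto a box is $\Pi$, and $\mathbf e_i$ is a coordinate vector. We write $t_+=\max(t,0)$, and $a=b\pm c$ for $|a-b|\le c$.

## 2 The Smallest Departure from a Potential Game

In a differentiable game, player $i$ controls a block $w_i$ of $w\in\mathbb R^d$ and has loss $\ell_i$. The simultaneous gradient is $\xi=(\nabla_{w_i}\ell_i)_i$, with Jacobian $\mathbf J=\mathbf S+\mathbf A$. A zero of $\xi$ is *stable* if $\mathbf S\succeq0$ and $\mathbf J$ is invertible there. From now on, subscripts denote scalar coordinates.

**Definition 1 (single rotation).** A game has a single rotation if, after relabeling coordinates,
$$\xi(w)=\nabla\phi(w)+c\,w_2\,\mathbf e_1$$
for a function $\phi$ and a constant $c$. It is *quadratic* if $\phi$ is a polynomial of degree at most two.

Such a field arises when everyone minimizes $\phi$, except that the owner of the scalar $w_1$ minimizes $\phi+cw_1w_2$. Equivalently, it is the sum of a potential game and the Hamiltonian game with losses $\pm\frac c2w_1w_2$.

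On a box, $w$ is an *$\varepsilon$-fixed point* if $\|w-\Pi(w-\xi(w))\|_\infty\le\varepsilon$. At such a point,
$$\begin{aligned}\xi_i>\varepsilon&\implies w_i\text{ is within }\varepsilon\text{ of its lower bound},\\ \xi_i<-\varepsilon&\implies w_i\text{ is within }\varepsilon\text{ of its upper bound}.\end{aligned}\tag{1}$$

**Definition 2 (single disagreement).** A bimatrix game has a single disagreement if $R$ and $C$ differ in exactly one entry.

As usual, a pair of strategies is an *$\varepsilon$-Nash equilibrium* if neither player can gain more than $\varepsilon$ by deviating. The following lemma is the mechanism by which one entry controls a whole game.

**Lemma 1 (ring lemma).** Let $n\ge6$ with $n\equiv2\pmod4$, and let $z_1,\dots,z_n\ge0$ not all vanish. Put $z_0=0$, $z_{n+1}=(n+1)z_1$ and
$$e_k=z_{k-1}+z_{k+1}-2k\qquad(1\le k\le n).$$
Suppose that $e_k\le1$ for all $k$, and $e_k\ge-1$ whenever $z_k>0$. Then $z_1,\dots,z_n$ are all positive, and
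$$z_k=k\pm2\sum_j|e_j|,\qquad z_2=2+e_1,\qquad z_3=3+\frac{n+1}{n+2}e_2\pm\sum_{j\ge4}|e_j|.$$

*Proof.* Suppose $z_k>0=z_{k+1}$. Then $z_{k-1}\ge2k-1$. For $k=1$ this is false, for $k=2$ it gives $e_n>1$, and for $k\ge3$ it gives $e_{k-2}\ge3$. Positivity therefore propagates around the ring.

The differences $\Delta_k=z_k-k$ satisfy $\Delta_{k+1}=e_k-\Delta_{k-1}$, with $\Delta_0=0$ and $\Delta_{n+1}=(n+1)\Delta_1$. Since $n/2$ is odd, $(n+2)\Delta_1=e_2-e_4+\dots+e_n$. The estimates follow from the recursion. ∎

**Example 1 (one disagreement can force full support).** Let
$$R=\begin{pmatrix}30&10&0\\0&5&3\\70&0&2\end{pmatrix},\qquad C=\begin{pmatrix}30&10&0\\0&5&3\\0&0&2\end{pmatrix}.$$
Number the rows $2,4,6$ and the columns $1,3,5$. Given an equilibrium, rescale each player's strategy so that the opponent's best payoff is $120$, and write the weight on strategy $k$ as $kz_k$. Strategy $k$ then earns $60(z_{k-1}+z_{k+1})/k$. Lemma 1 gives full support, and hence $z_k=k$. The unique equilibrium plays $k$ with probability proportional to $k^2$.

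## 3 Quadratic Games

We reduce from the PPAD-complete problem End-of-Line. Its input is a pair of Boolean circuits $\mathrm{succ},\mathrm{pred}$ on $\{0,\dots,N-1\}$ with $\mathrm{pred}(0)=0\ne\mathrm{succ}(0)$. There is an edge $v\to v'$, possibly a loop, when $\mathrm{succ}(v)=v'$ and $\mathrm{pred}(v')=v$. A *solution* is a vertex with no outgoing edge, or a nonzero vertex with no incoming edge. In this section, "polynomial" refers to the size of this instance.

We may assume that each output bit is given by a Boolean *formula*. This is due to Rubinstein (2016), and the argument is short. Replace each vertex $v$ by a chain of states, each holding $v$, a counter and a partial computation. The chain starts with a full record of the computation of $\mathrm{succ}(\mathrm{pred}(v))$ and erases it gate by gate. It then writes a record of $\mathrm{pred}(\mathrm{succ}(v))$ gate by gate. If $v\to v'$, the last record of $v$ and the first record of $v'$ contain the same two computations, and we link these states. Formulas can check a state and perform one step. Invalid strings become loops, and the first state of $0$ is relabeled $0$. The other unlinked ends of chains identify solutions.

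### 3.1 A Planar Search Problem

The next lemma is a version of the theorem of Chen and Deng (2009). We prove it because we need the labels to be computed by formulas.

**Lemma 2 (planar labels).** In polynomial time one can construct an integer $M$ and labels $\lambda_1,\lambda_2:\mathbb Z^2\to\{\pm1\}$ such that:

1. $\lambda_i(p)=-1$ if $p_i\le0$, and $\lambda_i(p)=1$ if $p_i\ge M$;
2. a unit square on whose corners neither label is constant yields a solution in polynomial time;
3. on arguments of polynomial bit length, the labels are computed by formulas constructible in polynomial time.

*Proof.* Assume that $0$ is not a solution. Divide $[0,N]^2$ into unit cells, indexed by their lower left corners. Draw each edge $v\to v'$ with $v\ne v'$ through cell centers, horizontally from $(v,v)$ to $(v',v)$ and then vertically to $(v',v')$. Each side of a cell is crossed at most once. A cell other than $(0,0)$ is *bad* if it is entered and left unequally often. Bad cells lie on the diagonal and identify solutions.

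In a balanced cell, give the corners integer heights that are equal along uncrossed sides and greater by one on the right of each crossing path. They are determined up to a common integer. In cell $(0,0)$, give the corners $(0,0),(1,0),(1,1),(0,1)$ the heights $\frac12,1,0,0$. Interpolate bilinearly and reduce modulo one.

This defines a phase $\theta\in\mathbb R/\mathbb Z$ that is continuous away from bad cells, with partial derivatives at most one in magnitude. Set $\theta=0$ on bad cells. Away from them, $\theta$ lies in $[0,\frac12]$ on the left boundary and in $[\frac12,1]$ on the bottom, and it vanishes on the top and right.

Let $M=64N$. For $p\in\mathbb Z^2$, evaluate $\theta$ at the point of $[0,N]^2$ nearest to $p/64$. Where claim 1 does not prescribe the label, let
$$\lambda_1=-1\iff\theta\in[\tfrac18,\tfrac58],\qquad \lambda_2=-1\iff\theta\in[\tfrac38,\tfrac78].$$
Consider a unit square whose image meets no bad cell. The phase varies on it by at most $1/32$.

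- If it reaches the right boundary then $\lambda_1\equiv1$. If it reaches the top then $\lambda_2\equiv1$.
- If it reaches both the left and the bottom, then $\theta$ is near $\frac12$ and $\lambda_1\equiv-1$.
- If it reaches only the left, then $\lambda_2$ can change only near $\theta=\frac38$, where $\lambda_1\equiv-1$.
- If it reaches only the bottom, then $\lambda_1$ can change only near $\theta=\frac58$, where $\lambda_2\equiv-1$.
- In the interior, the two labels change at phases at least $\frac14$ apart.

This proves claim 2. A label requires a constant number of evaluations of $\mathrm{succ}$ and $\mathrm{pred}$, some comparisons and a table of constant size, which proves claim 3. ∎

### 3.2 Circuits as Potentials

A *ReLU circuit* has variables $z_1,\dots,z_m$. The first few are inputs ranging over a box. The others are gates $z_j=(L_j)_+$, where $L_j=L_{j0}+\sum_{1\le i<j}L_{ji}z_i$. Outputs are affine functions of the variables. Let $K_i=\max(1,\max|z_i|)$ for inputs, and for gates let
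$$K_j=1+|L_{j0}|+\sum_{1\le i<j}|L_{ji}|K_i.$$
The *gain* of the circuit is $\sum_jK_j$. By induction, the sum over all paths from a given variable to gate $j$ of the product of absolute weights is at most $K_j$.

Let $\Psi$ be a function of the variables. Given slopes $\theta_j\in[0,1]$, write $\partial_i^\theta\Psi$ for the derivative with respect to input $i$ obtained by the chain rule, with $\theta_j$ as the slope of gate $j$. The slopes are *admissible* if they are the true slopes at all gates with $|L_j|\ge10^{-6}$. Both notions refer to the exact evaluation of the circuit.

Now treat each gate as a free parameter $z_j\in[0,K_j]$, add a partner $\bar z_j\in[0,K_j]$, and define
$$\phi=\eta\Psi(z)+\sum_{\text{gates }j}\Big(\tfrac12\big(z_j^2+\bar z_j^2+L_j^2\big)-L_j(z_j-\bar z_j)\Big).\tag{2}$$

**Lemma 3 (simulation).** Let $\Psi$ be quadratic. Let $K$ bound the gain, and also $\sum_i|\partial_i\Psi|$ and $\sum_{i,j}|\partial_i\partial_j\Psi|$ on the box. Put $\eta=10^{-7}K^{-6}$ and $\varepsilon=\eta^2$. Suppose all gates and partners satisfy the $\varepsilon$-fixed point condition for $\nabla\phi$. Then every gate is within $10^{-6}$ of its exact value, and there are admissible slopes with
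$$\partial_i\phi=\eta\,\big(\partial_i^\theta\Psi\pm10^{-6}\big)\quad\text{for every input }i.$$

*Proof.* Set $B_j=L_j-z_j+\bar z_j$ and $D_i=\eta\,\partial_i\Psi(z)+\sum_{\text{gates }j>i}L_{ji}B_j$. For inputs, $\partial_i\phi=D_i$. For gates, the hypothesis reads
$$z_j=\Pi(L_j-D_j)\pm\varepsilon,\qquad \bar z_j=\Pi(-L_j)\pm\varepsilon.$$
Since $|L_j|\le K_j-1$, we have $L_j+\Pi(-L_j)=\Pi(L_j)=(L_j)_+$. Hence
$$B_j=\Pi(L_j)-\Pi(L_j-D_j)\pm2\varepsilon=\theta_jD_j\pm2\varepsilon,$$
where $\theta_j\in[0,1]$ is a difference quotient of $\Pi$. If $D_j=0$, choose any admissible $\theta_j$.

Unroll this recursion from the last gate. Up to an error of $2\varepsilon K$, it expresses $D_i$ as $\eta$ times the chain rule with slopes $\theta$, applied to the partial derivatives of $\Psi$ at $z$. In particular $|D_i|\le3\eta K^2$, so $z_j=(L_j)_+\pm4\eta K^2$.

Propagating these errors forward, every $z_j$ and $L_j$ is within $4\eta K^4$ of its exact value. The slopes are therefore admissible. Evaluating the partial derivatives of $\Psi$ at the exact values changes the chain rule by at most $4\eta K^6$, and $4\eta K^6+2\eta K<10^{-6}$. ∎

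### 3.3 Hysteresis

Polynomial gain prevents a circuit from reading exponentially many positions off one real number. We store the position in memory instead. An *array* consists of a control $u\in[-n-1,n+1]$ and relays $x_j\in[-j,j]$ for $1\le j\le n$, with potential
$$V(u,x)=\sum_j\big(ux_j-\tfrac12x_j^2\big).$$
By (1), fixed points of the relays lie on three branches. Call the array *settled* if each relay is of one of the following types:

- *middle:* $|u-x_j|\le10^{-4}$;
- *upper:* $u<x_j$ and $x_j\ge j-10^{-4}$;
- *lower:* $u>x_j$ and $x_j\le-j+10^{-4}$.

Put $T_j=3^j-1$, and take the least $n$ with $T_{n+1}\ge2M$.

**Lemma 4 (reading two arrays).** In polynomial time one can construct a ReLU circuit of polynomial gain, with inputs $(u^1,x^1,u^2,x^2)$ and outputs $\sigma_1,\sigma_2\in[-1,1]$, such that whenever both arrays are settled:

1. if $u^i$ is within $10^{-4}$ of its upper bound then $\sigma_i=1$, and if it is within $10^{-4}$ of its lower bound then $\sigma_i=-1$;
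2. if $|\sigma_1|<1$ and $|\sigma_2|<1$, a solution can be found in polynomial time.

*Proof.* First consider integer points where each relay is exactly on a branch. Define their *position* $p_n$ by $p_0=u$ and
$$p_j=\begin{cases}p_{j-1}-T_j&\text{if }x_j=j\ge u,\\-p_{j-1}&\text{if }x_j=u,\\p_{j-1}+T_j&\text{if }x_j=-j\le u.\end{cases}$$
Two cases overlap only when $x_j=u$ and $|u|=j$. If $u=j$, all earlier relays are lower, so $p_{j-1}=j+\sum_{i<j}T_i=T_j/2$ and the two cases agree. The case $u=-j$ is symmetric. The same calculation gives position $T_{n+1}/2\ge M$ at $u=n+1$, and its negative at $u=-n-1$.

For fixed branches, the position is a constant plus or minus $u$. It is a signed sum of $u$ and some of the $T_j$, with signs given by parities of the middle relays. Parity and iterated addition have formulas of polynomial size, so the position does too.

For each of the five shifts $s\in\{-2,\dots,2\}/100$, the circuit adds $s$ to all inputs and rounds them in unary. To compare a shifted input $y$ with a half-integer $h$, it clips $\frac12+1000(y-h)$ to $[0,1]$. It then evaluates the formulas for the two positions and their labels, using $(\alpha+\beta-1)_+$ for conjunction and $1-\alpha$ for negation. Rescale the two results to $[-1,1]$. Let $\sigma_i$ be the sum of the five results for $\lambda_i$, clipped to $[-1,1]$. The gain is polynomial because the numbers $K_j$ grow additively along a formula.

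Call a shift *good* if $u^1+s$ and $u^2+s$ are at least $1/400$ from every half-integer. Each control spoils at most one shift, so at least three are good. For a good shift all comparisons are exact, and each rounded relay lies on the branch given by its type. The pairs of positions from good shifts therefore lie in one unit square.

If they all have the same label $\lambda_i$, then $\sigma_i$ equals that label. Both claims now follow from Lemma 2. ∎

### 3.4 Two Forces from One Rotation

Applying forces proportional to $\sigma_1$ and $\sigma_2$ to the two controls would finish the reduction, but would use two rotations. We obtain the second force from a potential by means of the identity
$$\frac{\partial}{\partial v}\Big(\tfrac12\sin2v-4\sigma_1\cos v\Big)=1+4\sin v\,\big(\sigma_1-\tfrac12\sin v\big).\tag{3}$$
The function on the left is periodic in $v$, yet its slope is one wherever $\sigma_1=\frac12\sin v$. The single rotation will enforce that equation.

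**Theorem 5.** Finding an $\varepsilon$-fixed point of a quadratic game with a single rotation on a box is PPAD-complete. This holds even when $1/\varepsilon$, the coefficients and the endpoints of the box are polynomially bounded in the dimension.

*Proof.* Membership is the standard one for approximate Brouwer fixed points. For hardness, start with the circuit of Lemma 4 and add the output
$$\sigma_3=\tfrac12\big(|\sigma_1+\sigma_2|-|\sigma_1-\sigma_2|\big)\in[-1,1].$$
It equals $\sigma_1\sigma_2$ when $|\sigma_2|=1$. Let $K_0\ge1$ be a polynomial bound on $|\partial_i^\theta\sigma_2|$ and $|\partial_i^\theta\sigma_3|$ over all inputs and slopes. Put $H=100n^2$, $\nu=10^6HK_0$ and $v=\nu u^2$.

On the range of $v$, let $G_0,G_1,G_2$ be piecewise linear interpolants of $\frac12\sin v$, $\frac12\sin2v$ and $-4\cos v$. Use knots $10^{-4}$ apart and rational values accurate to $10^{-9}$. Implement them with one gate $(v-v_k)_+$ per knot. At most one of these gates has an argument smaller than $10^{-6}$ in magnitude. Admissible slopes thus give derivatives between those of two adjacent pieces, and so within $10^{-3}$ of the trigonometric derivatives.

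Add a last gate $z_m=(2+\sigma_1-G_0)_+$. The function
$$\Psi=V(u^1,x^1)+V(u^2,x^2)+\frac H\nu\big(\sigma_2G_1+\sigma_3G_2\big)$$
is quadratic in the circuit variables. Take $\phi,\eta,\varepsilon$ from (2) and Lemma 3, where $K$ is polynomial, and define
$$\xi=\nabla\phi+\eta H(z_m-2)\,\mathbf e_{u^1}.$$
The constant term can be absorbed into $\phi$, so the game has a single rotation.

Consider an $\varepsilon$-fixed point, and let $\sigma_i$ denote the exact outputs at its inputs. Differentiating the factors $\sigma_2$ and $\sigma_3$ in $\Psi$ contributes at most $5HK_0/\nu<10^{-5}$. Also $|\partial_uV|\le H/100$. Lemma 3 therefore gives
$$\begin{aligned}\xi_{x^i_j}/\eta&=u^i-x^i_j\pm2\cdot10^{-5},\\ \xi_{u^1}/(\eta H)&=\sigma_1-\tfrac12\sin v\pm\tfrac1{50},\\ \xi_{u^2}/(\eta H)&=\sigma_2\cos2v+4\sigma_3\sin v\pm\tfrac1{50}.\end{aligned}$$
By the first line and (1), both arrays are settled.

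If $\xi_{u^1}>\varepsilon$, then $u^1$ is near its lower bound. There $\sigma_1=-1$, which makes $\xi_{u^1}$ negative. The case $\xi_{u^1}<-\varepsilon$ is excluded in the same way. Hence $|\sigma_1-\frac12\sin v|\le\frac1{40}$, and in particular $|\sigma_1|<1$.

Suppose $|\sigma_2|=1$. Then (3) gives $\xi_{u^2}=\eta H\sigma_2(1\pm\frac15)$. By (1), $u^2$ is near the bound whose sign is opposite to $\sigma_2$, contradicting Lemma 4. So $|\sigma_2|<1$ as well, and Lemma 4 yields a solution. ∎

## 4 Bimatrix Games

We now transfer Theorem 5 to finite games without introducing a second disagreement.

**Proposition 6 (embedding).** Consider a rational quadratic game with a single rotation on a box. Let $\kappa\ge2$ bound its dimension, $1/\varepsilon$, and the magnitudes of its coefficients and endpoints. In time polynomial in the input length and $\log\kappa$, one can construct a bimatrix game with payoffs in $[0,1]$ and a single disagreement, such that any $\kappa^{-C_0}$-Nash equilibrium yields an $\varepsilon$-fixed point in polynomial time. Here $C_0$ is an absolute constant.

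*Proof.* There are four steps. Each introduces parameters that are chosen after those of the preceding steps. Apart from the depth $r=O(\log\kappa)$, they are fixed powers of $\kappa$. The notation $O^*(\cdot)$ hides a power of $\kappa$ that is independent of the parameters of the current step.

Since $\|w-\Pi(w-\xi)\|^2\le\langle\xi,w-\Pi(w-\xi)\rangle$, it suffices to find $w$ with
$$\langle\xi(w),w-w'\rangle\le\varepsilon^2\quad\text{for all }w'\text{ in the box}.\tag{4}$$
This condition and Definition 1 are preserved by rescaling and translating coordinates. We therefore assume that the box is $[0,1]^d$.

**Step 1: two convex players.** List the linear forms $w_i$ and $(w_i+w_j)/2$ as $f_1,f_2,\dots$, with $f_i=w_i$ for $i\le d$. Their squares span the quadratic forms, so
$$\phi=\text{affine}+\tfrac12\sum_j(\lambda_j-\mu_j)f_j^2\qquad\text{with }1\le\lambda_j,\mu_j=O^*(1).$$
Player one chooses $w$, and player two chooses numbers $v_j\in[0,1]$. Their losses are
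$$\ell_2=\phi(w)+\tfrac12\sum_j\mu_j\big(v_j-f_j(w)\big)^2,\qquad \ell_1=\ell_2+c\,w_1v_2.$$
At an $\varepsilon_1$-equilibrium, $\|v-f(w)\|^2\le2\varepsilon_1$, so $\nabla_w\ell_1=\xi(w)+O^*(\sqrt{\varepsilon_1})$. Testing the deviation $w+\sqrt{\varepsilon_1}(w'-w)$ gives (4) once $\varepsilon_1$ is small.

After expansion, the only terms that are not affine or bilinear are positive multiples of $f_j(w)^2$ and $v_j^2$.

**Step 2: removing the squares.** For each such square $s_0^2$, give its owner new variables $\alpha_1,\dots,\alpha_r$, subject to
$$0\le\alpha_i\le2^{2-i},\qquad \alpha_i\ge|s_{i-1}|,\qquad\text{where }s_i=\alpha_i-2^{-i}.$$
Replace $s_0^2$ by the affine function
$$Q=\sum_{i=1}^r\big(2^{1-i}\alpha_i-4^{-i}\big)=s_0^2-s_r^2+\sum_{i=1}^r\big(\alpha_i^2-s_{i-1}^2\big).$$
Every feasible choice has $Q\ge s_0^2-4^{2-r}$. The choice $\alpha_i=|s_{i-1}|$ is feasible and has $Q\le s_0^2$. Thus an $\varepsilon_2$-equilibrium of the new game gives an $(\varepsilon_2+O^*(4^{-r}))$-equilibrium of the old one.

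With $\rho=2^{-r}/r$, the choice $\alpha_i=|s_{i-1}|+\rho$ is also feasible, since it keeps $|s_i|\le2^{-i}+i\rho$. After rescaling, each strategy set therefore has the form $\{x\in[0,1]^m:Bx\le b\}$ and contains a known point $x^0$ with $Bx^0\le b-\rho\mathbf 1$.

**Step 3: nonnegative constraints.** Split $B=B^+-B^-$ into its positive and negative parts. Let the player choose $x,\bar x\ge0$ with
$$x+\bar x\le\mathbf 1,\qquad B^+x+B^-\bar x\le b+B^-\mathbf 1,$$
and add $H\sum_i(1-x_i-\bar x_i)$ to that player's loss. Do this for both players. The right-hand sides are at least $\rho$.

Each old strategy $x'$ is available without penalty as $(x',\mathbf 1-x')$. At an $\varepsilon_3$-equilibrium with $\varepsilon_3\le1$, the sum $\sum_i(1-x_i-\bar x_i)$ is therefore $O^*(1/H)$. It follows that $Bx\le b+O^*(1/H)$, and mixing in $x^0$ with weight $O^*(1/H)$ restores feasibility. The repaired pair is an $(\varepsilon_3+O^*(1/H))$-equilibrium of the game in step 2.

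Rename the variables, pass from losses to payoffs, and drop terms that a player cannot influence. We now have strategy sets
$$X=\{x\ge0:Ex\le\mathbf 1\},\qquad Y=\{y\ge0:Fy\le\mathbf 1\}$$
and, for a new constant $c$, payoffs
$$x^\intercal Gy+g^\intercal x+c\,x_1y_2\qquad\text{and}\qquad x^\intercal Gy+g'^\intercal y.\tag{5}$$
The matrices $E$ and $F$ are nonnegative, and each of their columns contains a $1$. All data are $O^*(1)$, as are the reciprocals of the nonzero entries of $E$ and $F$.

**Step 4: the ring.** Take $n\equiv2\pmod4$ just large enough to index the rows of $E$ by distinct even numbers, and the rows of $F$ by distinct odd numbers, in $[4,n-1]$. Unused indices have zero rows.

The row player has one pure strategy for each variable $x_j$ and one for each variable $s_k$ with $k\in\{1,\dots,n\}$ even. The column player has one for each $y_j$ and one for each $s_k$ with $k$ odd. Put
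$$z_k=s_k+k(Ex)_k\quad(k\text{ even}),\qquad z_k=s_k+k(Fy)_k\quad(k\text{ odd}).$$
Let $\delta$ be small and $\gamma=-c\frac{n+2}{n+1}$. Define the bilinear forms
$$U_{\rm col}=\sum_{k=1}^{n-1}z_kz_{k+1}+\delta(z_2y_2+\gamma x_1z_3)+\delta^2x^\intercal Gy,\qquad U_{\rm row}=U_{\rm col}+(n+1)s_ns_1,$$
and the linear forms
$$P_{\rm row}=\sum_{k\text{ even}}2kz_k+3\delta\gamma x_1-\delta^2g^\intercal x,\qquad P_{\rm col}=\sum_{k\text{ odd}}2kz_k+2\delta y_2-\delta^2g'^\intercal y.$$
The *price* of a pure strategy is its coefficient in its owner's linear form. For small $\delta$, prices lie between $1$ and $O^*(1)$. Obtain $R$ and $C$ from the matrices of $U_{\rm row}$ and $U_{\rm col}$ by dividing each entry by the prices of its row and its column. They differ only at $(s_n,s_1)$. A common affine map puts the payoffs in $[0,1]$ and changes regrets by a factor $O^*(1)$, so we analyze the game before this map.

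From an $\varepsilon_4$-equilibrium, discard all strategies that are more than $\sqrt{\varepsilon_4}$ from optimal, and renormalize. This removes mass at most $\sqrt{\varepsilon_4}$ from each player. For small $\varepsilon_4$ we may thus assume that every strategy in use is within $\delta^3$ of optimal.

When $\delta=0$, all payoffs are nonnegative and each pure strategy offers the opponent a payoff of at least $1/O^*(1)$. Both best-response payoffs are therefore at least $1/O^*(1)$ for small $\delta$. Give each variable the probability of its strategy, divided by its price and by the opponent's best-response payoff. All variables are then $O^*(1)$.

Define the *slack* of a variable as the derivative of its owner's $P-U$ with respect to it. By the normalization, every slack is nonnegative, and the slack of a positive variable is $O^*(\delta^3)$. In the notation of Lemma 1, the slack of $s_k$ is
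$$\tau_k=-e_k-\delta y_2\mathbb 1_{k=2}-\delta\gamma x_1\mathbb 1_{k=3}.\tag{6}$$
The slacks of $x_j$ and $y_j$ are
$$\sum_kkE_{kj}\tau_k-\delta^2q_j\qquad\text{and}\qquad\sum_kkF_{kj}\tau_k-\delta^2q'_j,\tag{7}$$
where
$$q=Gy+g+\frac{\gamma(z_3-3)}\delta\,\mathbf e_1,\qquad q'=G^\intercal x+g'+\frac{z_2-2}\delta\,\mathbf e_2.$$

If $z_k>0$, then some variable contributing to it is positive. Since $\delta^2q$ and $\delta^2q'$ are $O^*(\delta)$, it follows that $\tau_k=O^*(\delta)$. By (6), Lemma 1 applies. Every $z_k$ is therefore positive, and $z_k=k+O^*(\delta)$.

This gives $q,q'=O^*(1)$. Repeating the argument with (7) improves the bound to $\tau_k=O^*(\delta^2)$ for all $k$. The last two estimates of Lemma 1 now read
$$z_2-2=O^*(\delta^2),\qquad z_3-3=-\frac{n+1}{n+2}\,\delta y_2+O^*(\delta^2).$$
The ring thus transmits $y_2$ to the row player and, to this order, transmits nothing back:
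$$q=Gy+g+cy_2\mathbf e_1+O^*(\delta),\qquad q'=G^\intercal x+g'+O^*(\delta).$$
Up to the error terms, these are the gradients of the payoffs (5).

It remains to check optimality. For every $x'\in X$, nonnegativity of (7) gives $\delta^2q^\intercal x'\le\sum_{k\text{ even}}k\tau_k$. On the other hand, positive variables have slack $O^*(\delta^3)$, so
$$\delta^2q^\intercal x=\sum_{k\text{ even}}\tau_k(z_k-s_k)+O^*(\delta^3)=\sum_{k\text{ even}}k\tau_k+O^*(\delta^3).$$
Also $(Ex)_k\le z_k/k=1+O^*(\delta)$. The same statements hold for $y$. Shrinking $x$ and $y$ by a factor $1+O^*(\delta)$ gives an $O^*(\delta)$-equilibrium of (5), as required. ∎

**Theorem 7 (one disagreement suffices).** For every fixed $c>0$, it is PPAD-complete to find an $n^{-c}$-Nash equilibrium of a game $R,C\in[0,1]^{n\times n}$ in which $R$ and $C$ differ in exactly one entry. The same holds for exact equilibria.

*Proof.* Membership holds for all bimatrix games (Papadimitriou, 1994). Theorem 5 and Proposition 6 give hardness at an accuracy that is inverse-polynomial in the size of the End-of-Line instance. Duplicate a row and a column that avoid the disagreement, until the game is square and $n^{-c}$ is below this accuracy. The size remains polynomial, and merging duplicates preserves regrets. ∎

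## 5 Stable Fixed Points

We turn to smooth games on $\mathbb R^d$. A *local query* at $w$ reveals the losses in an arbitrarily small neighborhood of $w$, and hence all their derivatives there. An iteration of SGA, consensus optimization or Newton's method costs one local query.

### 5.1 Attaching a Rotating Plane

The next lemma shows that one rotating plane, coupled through the potential, can drive circulation elsewhere in parameter space. Identify the plane with $\mathbb C$.

**Lemma 8 (lifting).** Let $g(y)$ be real and $f(y)$ complex, both smooth. Set
$$\phi(y,z)=g-\tfrac14|f|^2+\tfrac12|z-f|^2,\qquad \xi=\nabla\phi+(0,iz),\qquad \zeta=\nabla g+\tfrac12\operatorname{Im}(\bar f\nabla f).$$
Then $\xi$ has a single rotation, and $\|\zeta\|\le(1+\|\nabla f\|)\|\xi\|$. The zeros of $\xi$ are the points with $\zeta(y)=0$ and $z=f(y)/(1+i)$.

*Proof.* For $z=p+iq$ we have $iz=\nabla(-pq)+2p\,\mathbf e_q$, which is a single rotation. The other claims follow from $\xi_z=(1+i)z-f$ and
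$$\xi_y=\nabla g+\operatorname{Re}\big(\overline{(f/2-z)}\,\nabla f\big)=\zeta-\operatorname{Re}\big(\overline{\xi_z/(1+i)}\,\nabla f\big).\qquad∎$$

### 5.2 An Exponential Lower Bound

**Theorem 9 (stability does not help).** There are absolute constants $\varepsilon_0,\gamma,C_1,C_2>0$ with the following property. For all large $d$ there is a distribution over smooth games on $\mathbb R^d$, all with the same single rotation, such that:

1. $\langle\xi(w),w\rangle>0$ for $\|w\|\ge C_1$, and $\|\mathbf J(w)\|\le C_2$ for $\|w\|\le C_1$;
2. $\xi$ has exactly one zero, and $\mathbf S\succ0$ there;
3. every randomized algorithm making at most $2^{\gamma d}$ local queries outputs a point with $\|\xi\|\le\varepsilon_0$ with probability at most $2^{-\gamma d}$.

By claims 1 and 2, searching a net of the ball succeeds with $2^{O(d)}$ queries. The construction digs a long valley, separated from its surroundings by a ridge. The rotation drives the dynamics forward along the valley and backward along the ridge.

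*Proof.* **The path.** Let $m=d-3$ and $N=\lfloor e^{m/10^5}\rfloor$. Draw $v_0,\dots,v_N$ independently and uniformly from the unit sphere of $\mathbb R^m$. For a fixed unit vector $e$,
$$\Pr\big(|\langle e,v_i\rangle|\ge\tfrac1{100}\big)\le2e^{-m/20000}.\tag{8}$$
Outside an event of probability $e^{-\Omega(m)}$, which we discard, all pairwise inner products are below $\frac1{100}$ in magnitude.

Consider the polygonal path with vertices $-v_0,v_0,v_1,\dots,v_N,2v_N$. Nonadjacent edges are at least $\frac12$ apart, and adjacent edges meet at angles of at least $40^\circ$. Traverse each edge in unit time, and round the corners by convolution with a fixed even bump supported in $[-\frac1{100},\frac1{100}]$. The resulting curve has bounded derivatives, and its points at times $s,s'$ are $\Omega(\min(1,|s-s'|))$ apart.

After scaling by a large absolute constant $R$, the curve therefore has curvature at most $\frac1{10}$ and a tubular neighborhood of radius $10$. For $x$ in this tube, let $r$ be the distance to the curve. Let $t$ be the arclength of the nearest point, measured from the origin. For $r\le4$ and away from the endpoints, the implicit function theorem shows that $t$ and $r^2$ are smooth, with derivative bounds independent of $m$. Moreover $\nabla t\perp\nabla r$ and $\|\nabla t\|\ge\frac12$.

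Put $D=3R/2$ and $M=8R$, and let $L$ be the arclength at $Dv_N$.

**The field.** We use smooth cutoffs that rise monotonically from $0$ to $1$, stay at $1$, and fall monotonically to $0$. Here $h$ is one further real parameter.

| Cutoff | Rises on | Falls on |
|---|---|---|
| $a(t)$ | $[-3,-2]$ | $[L+2,L+3]$ |
| $a_0(t)$ | $[-2,-1]$ | $[1,2]$ |
| $\mu_-(t)$ | $[-1,1]$ | $[L+3,L+4]$ |
| $\mu_+(t)$ | $[-2,-1]$ | $[L-1,L+1]$ |
| $\lambda_-(h)$ | $[0.5,1]$ | $[1.3,1.4]$ |
| $\lambda_+(h)$ | $[1.6,1.7]$ | $[2,2.5]$ |

Choose $\mu_+$ so that $\mu_+(L)=-\mu_+'(L)=\sqrt{D/M}$. Let $b(r)$ and $\chi(r)$ fall smoothly from $1$ to $0$ on $[1,2]$ and $[2,3]$ respectively. Require that $b>0$ for $r<2$ and that $|b'|/b\to\infty$ as $r\uparrow2$. Let $\beta(h)$ rise smoothly from $0$ to $1$ on $[1,2]$, with $\beta'>0$ on $(1,2)$ and $\beta''\le0$ on $[1.5,2]$.

For a constant $K$ that is large compared with $R$, define
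$$g(x,h)=\tfrac12\big(\|x\|^2+h^2\big)-\tfrac32h\,a_0b-K\beta ab,$$
$$f=\sqrt{2M}\,\big(\rho_-e^{it}+\rho_+e^{-it}\big),\qquad \rho_\pm=\chi\lambda_\pm\mu_\pm,$$
where the terms containing $b$ or $\chi$ vanish outside the tube. Apply Lemma 8 with $y=(x,h)$. Since $\rho_-$ and $\rho_+$ have disjoint supports,
$$\zeta=\nabla g+M(\rho_-^2-\rho_+^2)\nabla t,\qquad \zeta_h=h-\tfrac32a_0b-K\beta'ab.$$
The derivative bounds, together with $\langle\xi(w),w\rangle=\|w\|^2+O(1+\|w\|)$, give claim 1.

**Approximate zeros.** Let $Z_0=\{|t|\le3,\ r\le3\}$ and $Z_1=\{|t-L|\le3,\ r\le3\}$. Suppose $\|\zeta\|\le\varepsilon$ for a sufficiently small absolute constant $\varepsilon$. We show that $x\in Z_1$. The formula for $\zeta_h$ gives $-\varepsilon\le h<2$.

First suppose $x\notin Z_0\cup Z_1$, so that $a_0b=0$. If $h\le1$ or $ab=0$, then $|h|\le\varepsilon$. In that case $\zeta_x=x$, which has norm greater than $3$. Otherwise $1<h<2$, $r<2$ and $3<t<L-3$, so
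$$\zeta_x=x-K\beta b'\nabla r+M(\lambda_-^2-\lambda_+^2)\nabla t,\qquad \|x\|\le3R.$$
If $h\notin[1.3,1.7]$, the component along $\nabla t$ has magnitude at least $M/2-3R>1$. If $h\in[1.3,1.7]$, the formula for $\zeta_h$ confines $Kb$ between two positive constants independent of $K$. For large $K$ this forces $r$ close to $2$. Then $K\beta|b'|>3R+1$, and the component along $\nabla r$ exceeds $1$. Every case is a contradiction.

In $Z_0$ and $Z_1$, the curve lies on a straight line through the origin. The component along $\nabla r$ is then
$$r+\big(\tfrac32ha_0+K\beta a\big)|b'|\ge r-O(\varepsilon).\tag{9}$$
Hence $r<1$ and $b=\chi=1$. Wherever $a=1$, the formula for $\zeta_h$ also excludes $h\in[1.3,1.7]$.

In $Z_0$ the axial component is
$$\zeta_t=t-\tfrac32ha_0'-K\beta a'+M(\rho_-^2-\rho_+^2).$$
For $t\le-1$ it is at most $-1+O(\varepsilon)$. For $t>-1$ and $h>1.7$ it is at most $3+3\max|a_0'|-M<-1$. For $t>-1$ and $h<1.3$, the formula for $\zeta_h$ forces $a_0<1$. Then $t>1$, and $\zeta_t\ge1-O(\varepsilon)$. This excludes $Z_0$.

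**Uniqueness and stability.** At an exact zero, (9) gives $r=0$. In $Z_1$ we have $a'\le0$ and
$$\zeta_t=D+t-L-K\beta a'+M(\rho_-^2-\rho_+^2).$$
This can vanish only where $\rho_+\ne0$, so $a=1$ and $1.7<h<2$. On this interval $h-K\beta'(h)$ is strictly increasing and changes sign, which determines $h$. The remaining equation is $D+t-L=M\mu_+(t)^2$. Its only solution is $t=L$.

Near the zero, $g=\frac12(\|x\|^2+h^2)-K\beta(h)$ and $f=\sqrt{2M}\mu_+(t)e^{-it}$. Thus $\mathbf S=\nabla^2\phi$ is block diagonal. It is the identity in directions normal to the curve, and $1-K\beta''\ge1$ in $h$. In the $(t,z)$ block, $\nabla_z^2\phi$ is the identity. Using $f/2-z=if/2$, its Schur complement is
$$\phi_{tt}-|f'|^2=1-\tfrac12|f'|^2+\tfrac12\operatorname{Im}(\bar ff'')=1-M(\mu_++\mu_+')^2=1.$$
This proves claim 2.

**Queries.** Say that a query *sees* $v_i$ if $\|x\|\le3R$ and $\langle x,v_i\rangle\ge R/4$. A query within distance $4$ of the part of the curve beyond the corner $v_{j+1}$ sees some $v_i$ with $i>j$. If it sees no such vector, and $j+2<N$, its answer is therefore determined by $v_0,\dots,v_{j+2}$.

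Treat the output as a final query, and suppose there are fewer than $N/2$ queries. Simulate the algorithm by answering query $q$ from $v_0,\dots,v_{2q}$, as though it saw no $v_i$ with $i>2q-2$. In this simulation, before discarding the exceptional event, query $q$ is independent of those later vectors. By (8) and a union bound over at most $N^2$ pairs, the assumption holds for all queries except with probability $e^{-\Omega(m)}$.

The simulation then agrees with the true run, and the output does not see $v_N$. But every point of $Z_1$ sees $v_N$. By Lemma 8, $\|\xi\|\le\varepsilon_0$ implies $x\in Z_1$ for a small absolute constant $\varepsilon_0$. This proves claim 3. ∎

## 6 Discussion

The two components of the game Jacobian play very different computational roles. In bimatrix games, a symmetric component of fixed rank admits a fully polynomial approximation scheme. An antisymmetric component given by one payoff entry admits none, unless all of PPAD can be solved in polynomial time.

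For gradient adjustments, Theorem 9 shows that knowing $\mathbf A$ exactly does not help with global search, even when there is just one fixed point and it is stable. Global guarantees need a different kind of assumption, such as convexity of the potential or a bound on the *strength* of the rotation relative to the accuracy sought.

**Constant accuracy.** Theorem 7 requires inverse-polynomial accuracy, and the ring relies on it. Whether bimatrix games with a single disagreement can be solved in polynomial time for every fixed $\varepsilon$ remains open.
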